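# The Johnson–Lindenstrauss Lemma by the Second Derivative Test

Claude

*Autonomous unpublished manuscript*

We prove the Johnson–Lindenstrauss lemma for finite point sets without using probability. The embedding is a matrix that minimizes an explicit function, and the distortion bound is read off from the first and second derivatives at the minimum. The version obtained contains that of Frankl and Maehara, with their constant 9 replaced by the known value 8. It therefore also yields their eigenvalue bound for the sphericity of a graph.

## 1. THE LEMMA AND ITS CONSEQUENCES FOR SPHERICITY

Our aim is the following statement, whose proof occupies Section 2. All logarithms are natural.

**Lemma.** *Let $0<\varepsilon<1$, and let $n\ge 2$ and $k$ be integers with*
$$k\ \ge\ 8(\varepsilon^2-2\varepsilon^3/3)^{-1}\log n .$$
*Then every $n$-point set $S\subset\mathbb R^d$ admits a linear map $f:\mathbb R^d\to\mathbb R^k$ with*
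$$(1-\varepsilon)\|u-v\|^2<\|f(u)-f(v)\|^2<(1+\varepsilon)\|u-v\|^2$$
*for all distinct $u,v\in S$.*

**Remark.** The lemma originates with Johnson and Lindenstrauss [9]. Frankl and Maehara [4] proved it for $k=\lceil 9(\varepsilon^2-2\varepsilon^3/3)^{-1}\log n\rceil+1$, assuming $\varepsilon<\frac12$ and $n>k^2$. The dimension stated above is that of Dasgupta and Gupta [1], so our contribution is the proof. For very small $\varepsilon$, Jain [8] has recently obtained a bound of smaller order, which we do not recover.

The simplest earlier proof known to us uses a Gaussian matrix (see [1, 7], and [5] for a recent account). One identifies the distribution of the image of a unit vector and computes the moment generating function of its squared length. For each of the two tails one then applies Markov's inequality and optimizes a parameter, and a union bound completes the argument. Our proof replaces these steps by a minimization. It needs no measure, no concentration inequality and no optimization of a parameter, and it excludes stretched and shrunken distances in the same line.

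The *sphericity* $\operatorname{sph}(G)$ is the least dimension in which the vertices of a graph $G$ can be placed at distinct points so that the edges are exactly the pairs at distance less than 1. The deductions below are those of [4]. We repeat them to record the constants.

**Theorem 1.** *If $G$ has $n\ge2$ vertices and all its adjacency eigenvalues are at least $-c$, where $c\ge2$, then $\operatorname{sph}(G)<11(2c-1)^2\log n$.*

**Proof.** Adding $cI$ to the adjacency matrix gives a positive semidefinite matrix, which is the Gram matrix of $n$ vectors. Their squared distances are $2c-2$ for adjacent pairs and $2c$ for the other pairs. Take $\varepsilon=1/(2c-1)\le\frac13$, so that $(1+\varepsilon)(2c-2)$ and $(1-\varepsilon)2c$ have a common value $r^2$. If $f$ is the map of the Lemma, then $f/r$ gives the required placement. Since $\varepsilon^2-2\varepsilon^3/3\ge7\varepsilon^2/9$, we may use
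$$k=\left\lceil \tfrac{72}{7}(2c-1)^2\log n\right\rceil<11(2c-1)^2\log n. \qquad\blacksquare$$

**Remark.** In [4] the constant is 12, and $n$ must be large in terms of $c$.

**Corollary.** *Let $G$ have $n\ge2$ vertices. If its degrees are at most $\Delta$, where $\Delta\ge2$, then $\operatorname{sph}(G)<11(2\Delta-1)^2\log n$. If $G$ is a line graph, then $\operatorname{sph}(G)<99\log n$.*

**Proof.** The eigenvalues are at least $-\Delta$ in the first case and at least $-2$ in the second. $\blacksquare$

**Theorem 2.** *A tree with $n\ge2$ vertices has sphericity less than $95\log n$.*

**Proof.** Fix a root, and assign to each vertex the indicator vector of the edges on its path to the root. Squared distances are then 1 for adjacent pairs and at least 2 for the other pairs. Apply the Lemma with $\varepsilon=\frac13$ and $k=\lceil\frac{648}{7}\log n\rceil<95\log n$, and divide by $\sqrt{4/3}$. $\blacksquare$

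## 2. A PROOF OF THE LEMMA BY MINIMIZATION

Fix a positive integer $k$, and put
$$E(y)=\left(e^{y-1}/y\right)^{k/2}\quad(y>0),\qquad E(0)=\infty .$$
Then $2yE'(y)=k(y-1)E(y)$, so $E$ decreases to $E(1)=1$ and increases afterwards.

**Proposition.** *Let $u_1,\dots,u_m$ be unit vectors in $\mathbb R^d$, where $m\ge2$, and let $\varepsilon>0$. Suppose that $E(y)>m$ for every $y\ge0$ with $|y-1|\ge\varepsilon$. Then some $k\times d$ matrix $A$ satisfies $\bigl|\|Au_i\|^2-1\bigr|<\varepsilon$ for all $i$.*

**Proof.** We may assume that the $u_i$ span $\mathbb R^d$, by working in their span. Define
$$\varphi(y)=\left|\int_1^y\bigl(\min\{E(s),m\}-1\bigr)\,ds\right|\quad(y\ge0),\qquad \Phi(A)=\sum_{i=1}^m\varphi\bigl(\|Au_i\|^2\bigr).$$
The function $\varphi$ is $C^1$. It is $C^2$ except at the two points where $E=m$, and there we let $\varphi''$ denote the larger of the two one-sided second derivatives.

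Since $\varphi\ge0$ and $\varphi(y)\to\infty$ as $y\to\infty$, we have $\Phi(A)\to\infty$ as $\|A\|\to\infty$. So we can choose $A$ to minimize $\Phi$. Write $y_i=\|Au_i\|^2$. The derivative tests, carried out below, give
$$\sum_{i=1}^m D(y_i)\ge0,\qquad\text{where }\ D(y)=2y\varphi''(y)-k(y-1)\varphi'(y). \tag{1}$$

Where $E(y)\le m$, we have $\varphi'=\operatorname{sgn}(y-1)(E-1)$ and $\varphi''=|E'|$, so
$$D(y)=k|y-1|E-k|y-1|(E-1)=k|y-1| .$$
Where $E(y)>m$, we have $\varphi'=\operatorname{sgn}(y-1)(m-1)$ and $\varphi''=0$, so
$$D(y)=-(m-1)k|y-1| .$$

By hypothesis, the first case occurs only when $|y-1|<\varepsilon$. Thus every term of (1) is less than $k\varepsilon$, and a term with $|y_i-1|\ge\varepsilon$ is at most $-(m-1)k\varepsilon$. One such term would make the sum negative. Hence there is none. $\blacksquare$

**Proof of Inequality (1).** First multiply $A$ by $\sqrt s$. The function $\sum_i\varphi(sy_i)$ has a minimum at $s=1$, so
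$$\sum_i y_i\varphi'(y_i)=0. \tag{2}$$

Next add $t$ to the $(j,l)$ entry of $A$. If $u_{il}$ denotes the $l$th coordinate of $u_i$, this changes $y_i$ by
$$h_i=2t\,(Au_i)_j\,u_{il}+t^2u_{il}^2 .$$
By Taylor's formula, applied on each side of $y_i$, the change in $\varphi(y_i)$ is at most $\varphi'(y_i)h_i+\frac12\varphi''(y_i)h_i^2+o(t^2)$. The sum of these bounds is nonnegative for both signs of $t$, so its coefficient of $t^2$ is nonnegative:
$$\sum_i\bigl(2(Au_i)_j^2\,\varphi''(y_i)+\varphi'(y_i)\bigr)u_{il}^2\ge0 .$$
Sum over $1\le j\le k$ and $1\le l\le d$. Since $\sum_j(Au_i)_j^2=y_i$ and $\sum_l u_{il}^2=1$, we obtain
$$\sum_i\bigl(2y_i\varphi''(y_i)+k\varphi'(y_i)\bigr)\ge0 .$$
Subtracting $k$ times (2) gives (1). $\blacksquare$

**Proof of the Lemma.** Let $y>0$ and $|y-1|\ge\varepsilon$. With $\pm$ denoting the sign of $y-1$,
$$y-1-\log y=\int_0^{|y-1|}\frac{s\,ds}{1\pm s}\ \ge\int_0^\varepsilon s(1-s)\,ds=\frac{\varepsilon^2}{2}-\frac{\varepsilon^3}{3}.$$
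Multiplying by $k/2$ gives $E(y)\ge n^2$. The Proposition therefore applies to the $m=n(n-1)$ unit vectors $(u-v)/\|u-v\|$, indexed by the ordered pairs of distinct points of $S$. Take $f(x)=Ax$. $\blacksquare$

**Remark.** The choice of $\varphi$ is suggested by (1). The equation $D=0$ is solved by $\varphi'=\pm E$. We subtract 1 from $E$ so that the two branches meet at $y=1$, and we cap it so that $D$ is negative far from 1.

Both $D$ and $E$ are familiar in probability, although no fact from that setting was used. Up to scaling, $\varphi\mapsto D$ is the Stein operator of the chi-square distribution (see [2, 6]), and $1/E$ is the Chernoff bound that appears in the Gaussian proof. Our comparison of one term with the other $m-1$ plays the part of the union bound.

**Remark.** Deterministic constructions were known earlier through derandomization [3]. The closest work we know is that of Tsikouras, Caramanis, and Tzamos [11], continued in [12]. They show that the maximum distortion, as a function of the matrix, can have bad local minima. They therefore apply second-order optimization to Gaussian distributions on matrices, and they rely on the probabilistic lemma for their starting point. Local optimality has also been used to bound the error of low-rank solutions of semidefinite programs, for example by Montanari [10].

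The proof of (1) uses only local minimality, so under the hypotheses of the Proposition *every local minimizer of $\Phi$ satisfies its conclusion*. On the other hand, our matrix depends on $S$. The probabilistic proofs also show that a random map chosen without knowledge of $S$ can succeed, and we do not prove that additional statement.
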